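# Weighted Votes Minimize the Error Rate but Do Not Maximize the AUC

Claude

*Autonomous unpublished manuscript*

## Abstract

AdaBoost and RankBoost both return a weighted vote of weak classifiers. For the error rate this form costs nothing, since a majority vote achieves the best guarantee of any combination rule. We show that this fails for the *area under the ROC curve* (AUC). After $T$ calls to a weak learner of edge $\gamma$, the best guarantee on one minus the AUC is of order $(1-4\gamma^2)^T/\sqrt T$. For weighted votes it is $(1-4\gamma^2)^T$ up to a factor $O(\ln^2T)$, however the examples are reweighted and even if the coefficients are chosen in hindsight. Thus AdaBoost's AUC guarantee is nearly the best possible for a weighted vote, and a polynomial improvement requires a nonlinear rule. We also show that, for small edges and at every fixed AUC level, weighted votes cannot guarantee the AUC of independent voters, although they can guarantee their error rate.

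## 1 Motivation

Boosted classifiers are often used to rank examples by the value of their vote. Cortes and Mohri [3] showed that classifiers with equal error rates can have quite different AUC values, and advocated optimizing the AUC directly with RankBoost [5]. They noted that, with stumps, only the reweighting of the examples separates RankBoost from AdaBoost [6], and that AdaBoost ranks almost as well in experiments. Rudin and Schapire [10] later proved that the two algorithms are equally good in the limit, under natural conditions.

These comparisons leave one choice unexamined: both algorithms output a weighted vote. *Is a weighted vote the right form of output for the AUC?* For the error rate it is. Freund's boost-by-majority [4] improves AdaBoost's bound by a factor of order $\sqrt T$ with a plain majority vote, and no other rule does better.

For the AUC, the known arguments leave the same factor $\sqrt T$ between an upper and a lower bound (Lemmas 1 and 3). This suggests that a ranking version of boost-by-majority should close the gap.¹ In the following sections, we prove that no algorithm returning a weighted vote can do so, and that a nonlinear rule can. We then prove a second lower bound for weighted votes, at AUC values bounded away from one.

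| Criterion | AdaBoost's bound | Best weighted vote | Best rule |
|---|---|---|---|
| Error rate | $Z^T$ | $Z^T/\sqrt T$ [4] | $Z^T/\sqrt T$ [4] |
| $1-\mathrm{AUC}$ | $Z^{2T}$ | at least $Z^{2T}/\ln^2T$ (Prop. 1) | $Z^{2T}/\sqrt T$ (Prop. 2) |

Table 1: Worst-case guarantees after $T$ rounds, up to factors depending on $\gamma$, with $Z=\sqrt{1-4\gamma^2}$.

¹ Long and Servedio [9] boost the AUC with branching programs, which tolerate noise. Alon et al. [1] show that nonlinear rules can save rounds in classification when the weak classifiers have bounded VC dimension. Our weak learner is unrestricted, so weighted votes are optimal for classification and the separation is due to the criterion alone.

## 2 Definition and properties of the boosting game

Let $P$ and $Q$ be the uniform distributions on $m$ positive and $n$ negative examples. For a score $f$ and independent $x\sim P$, $x'\sim Q$, put

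$$\mathrm{rloss}(f)=1-\mathrm{AUC}(f)=\Pr[f(x)<f(x')]+\tfrac12\Pr[f(x)=f(x')].$$

Fix $0<\gamma<1/2$, and let $p=\frac12+\gamma$, $q=\frac12-\gamma$ and $Z=2\sqrt{pq}$. In each of $T$ rounds, the booster chooses a distribution on the examples. The weak learner returns a classifier $h_t$ with values $\pm1$ and weighted error at most $q$. The *margin* of $h_t$ on an example with label $y=\pm1$ is $yh_t(x)$.

At the end, the booster outputs a score that is a function of $(h_1,\dots,h_T)$. Let $R_{\rm any}(T,\gamma)$ be the least value of rloss that can be guaranteed over all samples and weak learners. Let $R_{\rm vote}(T,\gamma)$ be the same quantity when the score must be $\sum_t\alpha_th_t$. The coefficients are arbitrary real numbers and may be chosen after the last round.

**Lemma 1 (see [5, 6, 10])** $R_{\rm vote}(T,\gamma)\le Z^{2T}$.

*Proof.* Started from $(P+Q)/2$, AdaBoost returns a vote $f$ with $(F_++F_-)/2\le Z^T$, where $F_+=E_Pe^{-f}$ and $F_-=E_Qe^{f}$ [6]. Hence $\mathrm{rloss}(f)\le Ee^{f(x')-f(x)}=F_+F_-\le Z^{2T}$. □

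Our weak learners are described by *rates*. After seeing the weights, the learner assigns a rate $e\in[0,1]$ to each class and each history of votes, with weighted average at most $q$. Once play is over, these rates define an *ideal model*, in which an example is misclassified in each round with the probability assigned to its class and history.

**Lemma 2** *A weak learner can follow any such assignment so that the loss of every score is within $T2^{T+1}/\min(m,n)$ of its loss in the ideal model.*

*Proof.* Among the $r$ examples with a given class and history, misclassify the $\lfloor er\rfloor$ lightest. The weighted error is at most $q$. By induction, the frequency of each history within a class differs from its ideal probability by at most $t/\min(m,n)$ after $t$ rounds. Sum over the $2^T$ histories of each class. □

Since $m$ and $n$ are arbitrary, it suffices to prove lower bounds in the ideal model. The simplest one, used in [4], has all rates equal to $q$. We call it the model of *independent voters*. Their majority has error rate

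$$B_T=\Pr[\mathrm{Bin}(T,p)<T/2]+\tfrac12\Pr[\mathrm{Bin}(T,p)=T/2].$$

For odd $T$, boost-by-majority guarantees this error rate against every weak learner [4].

**Lemma 3** *Let $P_v,Q_v$ be the probabilities of the vote vector $v$ in the two classes. Ranking by $P_v/Q_v$ is optimal, and its loss is*

$$\tfrac12\sum_{v,v'}\min(P_vQ_{v'},P_{v'}Q_v).\tag{1}$$

*In particular, $R_{\rm any}(T,\gamma)\ge B_{2T}\ge Z^{2T}/(4\sqrt T)$.*

*Proof.* This ranking orders each pair $v,v'$ in the cheaper way. For independent voters it is the ranking by $f=\sum_th_t$. Then $f(x)-f(x')$ is a sum of $2T$ independent margins, so the loss is $B_{2T}\ge\frac12\binom{2T}{T}(pq)^T$. □

## 3 The AUC of Weighted Votes

In this section, we show that Lemma 1 is tight up to a logarithmic factor squared. The letter $c$ denotes positive absolute constants.

The error rate is linear in the distribution of the votes, whereas the ranking loss is quadratic. A weak learner can therefore gain by concentrating the hard examples of both classes at the same few scores. The first lemma shows that the booster cannot prevent this. Its extreme-point argument is the one used in discrepancy theory [2].

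**Lemma 4** *Let $0<\kappa<1$, and start with masses $\rho_1=\dots=\rho_K=1$. In each round an opponent chooses $w\in\mathbb R^K$. We then choose $\xi\in[-1,1]^K$ with $w\cdot\xi\le0$, and each $\rho_s$ is multiplied by $1+\kappa\xi_s$. After any number $L\ge6\kappa^{-2}\ln K$ of rounds, we can have $\max_s\rho_s\ge K/4$.*

*Proof.* Once the goal is reached, play $\xi=0$. Until then, take a vertex of the polytope

$$\Big\{\xi\in[-1,1]^K:\ \sum_s\rho_s\xi_s=0,\ \ \sum_s(\rho_s\ln\rho_s)\xi_s=0\Big\},$$

negated if necessary so that $w\cdot\xi\le0$. All but at most two of its coordinates are $\pm1$, and the total mass stays equal to $K$.

Let $H=K^{-1}\sum_s\rho_s\ln\rho_s$, which is initially zero. Since $(1+u)\ln(1+u)\ge u+u^2/3$ for $|u|<1$, the round increases $H$ by at least

$$\frac{\kappa^2}{3K}\sum_s\rho_s\xi_s^2\ \ge\ \frac{\kappa^2}{3K}\big(K-2\max_s\rho_s\big)\ \ge\ \frac{\kappa^2}{6}.$$

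If the goal were not reached after $L$ rounds, we would have $\ln K\le H\le\ln\max_s\rho_s<\ln K$. □

The rates used in this game reveal information about the winning score, which suitable coefficients could exploit. We will therefore play many games, in separate blocks of rounds. The next lemma shows that a single coefficient vector cannot exploit more than half of them.

**Lemma 5** *There is an absolute integer $\Lambda$ with the following property. Divide $N=\Lambda L^2$ indices into $G=\Lambda L$ blocks of length $L$, and let $\alpha\in\mathbb R^N$. For at least $G/2$ blocks, if the signs $u_t,u'_t$ are fixed arbitrarily inside the block and are independent and fair outside it, then*

$$\Pr\Big[\sum_t(u_t+u'_t)=0,\ \ \sum_t\alpha_t(u_t+u'_t)\le0\Big]\ge\frac c{\sqrt N}.\tag{2}$$

*Proof.* Take $\Lambda=2\cdot800^2$ and $M=N-L$. Let the signs inside the block sum to $2j$, so that $j^2\le L^2\le M$. The first event in (2) says that exactly $M-j$ of the other $2M$ signs are positive. Its probability is $\binom{2M}{M-j}4^{-M}\ge c/\sqrt N$. We condition on it.

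Subtracting a constant from all $\alpha_t$ now changes nothing. If $\alpha$ is constant we are done, so assume $\sum\alpha_t=0$ and $\sum\alpha_t^2=1$. At least $G/2$ blocks satisfy $\sum_{\rm block}\alpha_t^2\le2/G$. For such a block,

$$\sum_{\rm block}|\alpha_t|\le\sqrt{2L/G}=\eta,\qquad\eta=1/800.$$

The sum $s$ of the coefficients outside it also satisfies $|s|\le\eta$.

List each outside coefficient twice. The positive signs select $M-j$ entries of this list without replacement. Let $X$ be their sum minus its mean. Then

$$\sum_t\alpha_t(u_t+u'_t)\le2\eta+2X-2js/M\le2X+4\eta.\tag{3}$$

The centered sum of squares of the list is $S=2(\sum_{\rm outside}\alpha_t^2-s^2/M)\in[1,2]$. Thus

$$EX^2=\frac{M^2-j^2}{2M(2M-1)}\,S\ge\frac18.$$

The expectation of a convex function of a sample sum does not decrease if we sample with replacement instead [7, Theorem 4]. This gives $EX^4\le4S^2\le16$.

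By Hölder's inequality, $E|X|\ge(EX^2)^{3/2}(EX^4)^{-1/2}\ge8\eta$. Since $X$ is centered and $EX^2\le4$,

$$4\eta\le E\max(-X,0)\le2\eta+2\Pr[X\le-2\eta]^{1/2}.$$

So the right side of (3) is nonpositive with probability at least $\eta^2$. □

**Proposition 1** *There is an absolute constant $c>0$ such that, for all $0<\gamma<1/2$ and $T\ge2$,*

$$\frac{c\,\gamma^4}{\ln^2T}\,(1-4\gamma^2)^T\ \le\ R_{\rm vote}(T,\gamma)\ \le\ (1-4\gamma^2)^T.\tag{4}$$

*Proof.* The upper bound is Lemma 1. Put $\kappa=\gamma/p$ and $L=\lceil6\kappa^{-2}\ln T\rceil$, and let $G,N$ be as in Lemma 5. It suffices to prove the lower bound $cZ^{2T}/L^2$. If $T<2G^2$, this follows from Lemma 3.

Otherwise $T_1=T-N\ge G^2$, and $K=\lfloor\sqrt{T_1}/G\rfloor\ge\sqrt{T_1}/(2G)$. Choose $G$ disjoint groups of $K$ integers, all within $\sqrt{T_1}$ of $T_1/2$.

*The weak learner.* In the first $T_1$ rounds, all rates are $q$. The *count* of an example is the number of votes $+1$ it receives in these rounds. The last $N$ rounds form $G$ blocks of length $L$.

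During block $g$, the learner plays the game of Lemma 4 on the counts in group $g$. It takes $w_s$ to be the booster's total weight on the examples of count $s$. These examples, in both classes, receive the rate $q(1+\xi_s)\in[0,1]$. All others receive the rate $q$. The weighted average is $q+q\,w\cdot\xi\le q$, as required.

The game ends with a count $s_g$ of mass $\rho_{s_g}\ge K/4$. Now fix any vote $f=\sum\alpha_th_t$. Let $E_g$ be the event that both $x$ and $x'$ have count $s_g$. These events are disjoint, and

$$\Pr[E_g]=\binom{T_1}{s_g}^2(pq)^{T_1}\ge\frac{cZ^{2T_1}}{T_1}.\tag{5}$$

*The first rounds.* Write $f(x)-f(x')=V_1+V_2$, separating the first $T_1$ rounds from the last $N$. Given $E_g$, the early vote vectors of $x$ and $x'$ are independent and uniform on the same set. The later rates depend only on the count. Thus $V_1$ is symmetric and independent of $V_2$, and the conditional loss is at least $\frac12\Pr[V_2\le0\mid E_g]$.

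*The last rounds.* We have $V_2=\sum_{t>T_1}\alpha_t(u_t+u'_t)$, with $u_t=h_t(x)$ and $u'_t=-h_t(x')$. Given $E_g$, these $2N$ margins are independent. The two probabilities of a margin with rate $e=q(1+\xi)$ can be written

$$1-e=2p(1+\kappa\xi)\,\tilde\pi(+1),\qquad e=2q(1+\kappa\xi)\,\tilde\pi(-1).$$

Here $\tilde\pi$ is a probability distribution, because $\frac{1-e}{2p}+\frac e{2q}=1+\kappa\xi$. It is uniform outside block $g$, where $\xi=0$.

A configuration with $N$ positive and $N$ negative margins therefore has $Z^{2N}\rho_{s_g}^2$ times its probability under the product of the $\tilde\pi$. Apply Lemma 5 conditionally on the margins inside the block. For at least $G/2$ values of $g$,

$$\Pr[V_2\le0\mid E_g]\ge\frac{cZ^{2N}K^2}{\sqrt N}.\tag{6}$$

Combining (5) and (6) and summing over these $g$ gives

$$\mathrm{rloss}(f)\ge\frac{cZ^{2T}GK^2}{T_1\sqrt N}\ge\frac{cZ^{2T}}{G\sqrt N}\ge\frac{cZ^{2T}}{L^2}.\qquad\square$$

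The proof uses linearity only in the last $N=O(\gamma^{-4}\ln^2T)$ classifiers. The bound still holds if their weighted vote is added to an arbitrary function of all the earlier ones.

## 4 The AUC of Arbitrary Rules

To attribute the loss in Proposition 1 to the form of the output, we must show that some other rule avoids it. We use the impurity $\sqrt{P_vQ_v}$ of Kearns and Mansour [8], smoothed over the remaining rounds as in [4, 11]. To account for pairs, we localize it around each threshold and square it.

Let $\mathcal K_\eta$ be the set of positive $C^2$ functions $k$ on $\mathbb R$ with $|k'|,|k''|\le\eta k$. Define $\psi_k(a,b)=\sqrt{ab}\;k(\frac12\ln\frac ab)$, with value zero if $ab=0$. For $\mathbf e=(e,e')\in[0,1]^2$, let

$$F_k(\mathbf e)=\psi_k(1-e,e')+\psi_k(e,1-e'),$$

and write $\mathbf q=(q,q)$.

**Lemma 6** *There is $\eta=\eta(\gamma)\in(0,1)$ such that, for every $k\in\mathcal K_\eta$, both entries of $\nabla F_k(\mathbf q)$ are positive and, for all $\mathbf e$,*

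$$F_k(\mathbf e)^2\le F_k(\mathbf q)^2+2F_k(\mathbf q)\,\nabla F_k(\mathbf q)\cdot(\mathbf e-\mathbf q).\tag{7}$$

*Proof.* First let $k\equiv1$. Write $e=\sin^2a$ and $e'=\sin^2a'$, with $a,a'\in[0,\pi/2]$. Then $F_1=\sin(a+a')$ and $d=1-e-e'=\cos(a+a')\cos(a-a')$, so

$$F_1^2=1-d^2-\cos^2(a+a')\sin^2(a-a').$$

The gradient of $F_1^2$ at $\mathbf q$ is $(4\gamma,4\gamma)$. The right side of (7) minus the left side is

$$(d-2\gamma)^2+\cos^2(a+a')\sin^2(a-a').$$

This difference vanishes only at $\mathbf q$, where its Hessian is positive definite.

For general $k$, normalize $k(0)=1$, so that $e^{-\eta|u|}\le k(u)\le e^{\eta|u|}$. For $a,b\in(0,1]$ and $u=\frac12\ln(a/b)$, we have $\sqrt{ab}\le e^{-|u|}$. Hence $|\psi_k-\psi_1|\le\sup_{u\ge0}e^{-u}(e^{\eta u}-1)\le\eta$.

As $\eta\to0$, therefore, $F_k\to F_1$ uniformly on the square, and also in $C^2$ near $\mathbf q$. Both convergences are uniform in $k$. For small $\eta$, the gradient stays positive, and the difference in (7) is convex on a fixed disc around $\mathbf q$ and positive outside it. It vanishes at $\mathbf q$ together with its gradient, which proves (7). □

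**Proposition 2** *For every $\gamma$ there is $C(\gamma)$ such that, for all $T\ge1$,*

$$\frac{(1-4\gamma^2)^T}{4\sqrt T}\le R_{\rm any}(T,\gamma)\le C(\gamma)\,\frac{(1-4\gamma^2)^T}{\sqrt T}.\tag{8}$$

*Proof.* The lower bound is Lemma 3. Let $\beta=\frac12\ln(p/q)$, and define

$$k_0(u)=1/\cosh(\eta u),\qquad k_{s+1}(u)=\tfrac12\big(k_s(u+\beta)+k_s(u-\beta)\big).$$

All these functions lie in $\mathcal K_\eta$. After $t$ rounds, let $v$ range over the histories that occur in both classes. If there are none, the ranking is already perfect. Put $\ell_v=\frac12\ln(P_v/Q_v)$ and

$$\Psi_t(\theta)=Z^{T-t}\sum_v\sqrt{P_vQ_v}\;k_{T-t}(\ell_v-\theta).$$

Let $F_{v,\theta}$ be $F_k$ for $k(u)=Z^{T-t-1}\sqrt{P_vQ_v}\,k_{T-t-1}(u+\ell_v-\theta)$. Let $\mathbf e_v$ consist of the error rates of $h_{t+1}$ on the positive and negative examples of history $v$. Then

$$\Psi_t(\theta)=\sum_vF_{v,\theta}(\mathbf q),\qquad\Psi_{t+1}(\theta)=\sum_vF_{v,\theta}(\mathbf e_v).$$

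By the Cauchy–Schwarz inequality and (7),

$$\Psi_{t+1}^2\le\Psi_t\sum_v\frac{F_{v,\theta}(\mathbf e_v)^2}{F_{v,\theta}(\mathbf q)}\le\Psi_t^2+2\Psi_t\sum_v\nabla F_{v,\theta}(\mathbf q)\cdot(\mathbf e_v-\mathbf q).\tag{9}$$

The booster spreads the two positive entries of $\mathbf w_v=\int\Psi_t(\theta)\nabla F_{v,\theta}(\mathbf q)\,d\theta$ uniformly over the positive and the negative examples of history $v$, and normalizes. The weak learner's guarantee is then $\sum_v\mathbf w_v\cdot(\mathbf e_v-\mathbf q)\le0$. Integrating (9) shows that $\int\Psi_t^2$ never increases.

Every atom of a fair binomial law with $T$ trials is at most $T^{-1/2}$. Hence

$$\int\Psi_0^2\le Z^{2T}\|k_0\|_1\|k_T\|_\infty\le\frac{Z^{2T}\|k_0\|_1}{\sqrt T}\sup_u\sum_{j\in\mathbb Z}k_0(u+2\beta j)\le\frac{C(\gamma)Z^{2T}}{\sqrt T}.$$

Finally, $k_0(u)\ge e^{-|u|}$ and $\int e^{-|\ell-\theta|-|\ell'-\theta|}d\theta\ge e^{-|\ell-\ell'|}$. Thus

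$$\int\Psi_T^2\ge\sum_{v,v'}\sqrt{P_vQ_vP_{v'}Q_{v'}}\,e^{-|\ell_v-\ell_{v'}|}=\sum_{v,v'}\min(P_vQ_{v'},P_{v'}Q_v).$$

Histories occurring in only one class contribute nothing to (1), so this is twice the loss of the ranking by $P_v/Q_v$. □

Propositions 1 and 2 give, for every fixed edge,

$$R_{\rm vote}(T,\gamma)\,/\,R_{\rm any}(T,\gamma)=T^{1/2-o(1)}.$$

For the error rate, the corresponding ratio is one.

## 5 Moderate Values of the AUC

The preceding separation concerns AUC values close to one. Now let $T\to\infty$ with $2\gamma\sqrt T\to\mu>0$, and let $\Phi$ be the standard normal distribution function. Independent voters have limiting error rate $\Phi(-\mu)$ and limiting ranking loss $R^*=\Phi(-\sqrt2\mu)$. A vote can guarantee the first value [4]. We show that it cannot guarantee the second.

**Lemma 7** *In this limit, let $u_1,\dots,u_T$ be independent signs of mean $2\gamma$, and let $\|\alpha\|_2\le1$. Along a subsequence, $(T^{-1/2}\sum u_t,\ \sum\alpha_tu_t)$ converges in law to $(z,\ az+Y)$. Here $z\sim N(\mu,1)$ and $a=\lim T^{-1/2}\sum\alpha_t$. The variable $Y$ is symmetric and independent of $z$, with $EY^2=\lim\|\alpha\|_2^2-a^2$ and $EY^4\le3(EY^2)^2$.*

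*Proof.* Let $\beta_t$ be the centered coefficients, ordered by decreasing absolute value. Pass to a subsequence on which $T^{-1/2}\sum\alpha_t$, $\|\beta\|_2$ and each $\beta_t$ converge. Let $J\to\infty$ sufficiently slowly.

The first $J$ terms of $\sum\beta_tu_t$ converge to a series in fair signs, and contribute nothing to $z$. The other coefficients are at most $J^{-1/2}$ in absolute value, and their sum is at most $\sqrt J$ in absolute value. By the central limit theorem, the remaining terms converge to a centered Gaussian variable independent of $z$. Take $Y$ to be the sum of these two limits. □

**Proposition 3** *For every $\mu>0$, if $T\to\infty$ and $2\gamma\sqrt T\to\mu$, then*

$$\liminf R_{\rm vote}(T,\gamma)>\Phi(-\sqrt2\mu).$$

*Proof.* Fix a small $\sigma>0$, and put $\mu_1=\sqrt{\mu^2-\sigma^2}$, $\epsilon=\sigma^{3/4}$ and $\omega=\mu_1/\sigma$. We take the limit in $T$ first. The symbols $O$ and $o$ refer to $\sigma\to0$, and all constants depend only on $\mu$.

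*The weak learner.* In the first $T_1=\lfloor T\mu_1^2/\mu^2\rfloor$ rounds, all rates are $q$. Let $z$ be an example's total margin in these rounds, divided by $\sqrt{T_1}$. Mark an example of class $\pm$ with probability $\epsilon(2+\pi_\pm(z))$, where

$$\pi_+(z)=\cos\omega z+\cos2\omega z,\qquad\pi_-(z)=-\sin\omega z-\sin2\omega z.$$

Give each marked example a fair sign $\chi$. On a large sample, marks and signs are realized by rounding as in Lemma 2.

In each later round, unmarked examples have rate $q$ and marked ones have rate $q(1-s_t\chi)$. The sign $s_t$ is chosen to make the weighted average at most $q$. Given $\chi$, a marked margin has mean $2\gamma+2qs_t\chi$ and variance at most $8\gamma$.

*The limit.* Take any sequence of votes with $\|\alpha\|_2=1$, and apply Lemma 7 to both phases. Along a subsequence, the total margin $yf(x)$ converges to $az+\sigma b+Y+U$, where $z\sim N(\mu_1,1)$ and

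$$U=\begin{cases}b\,\zeta+Y_2&\text{if the example is unmarked,}\\ \lambda\chi&\text{if it is marked.}\end{cases}$$

Here $\zeta$ is standard normal, $Y$ and $Y_2$ are the symmetric remainders of the two phases, and $\lambda=\lim2q\sum_{t>T_1}\alpha_ts_t$. We allow $\lambda=\pm\infty$, with opposite signs $\chi$ cancelling in a pair. We will show that the limiting loss is at least $R^*+c\sigma^{5/2}$, so we may assume that it is at most $R^*+\sigma^2$.

*Step 1: $a\ge1/3$.* Consider the same vote applied to independent voters, which changes its loss by at most $8\epsilon$. Let $D$ be the sum of the $2T$ margins of a pair, divided by $\sqrt T$, and let $V=f(x)-f(x')$. Comparing each configuration with its negation, the loss exceeds $B_{2T}$ by at least

$$E\big[1-(q/p)^{\sqrt TD};\ D>0,\ V<0\big].$$

By Lemma 7, in the limit $D\sim N(2\mu,2)$ and $V=\varrho D+W_0$, with $\varrho=(\mu_1a+\sigma b)/\mu$. The variable $W_0$ is independent of $D$ and symmetric, with variance $2(1-\varrho^2)$ and kurtosis at most 3.

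If $\varrho\le1/2$, the event $\{1/2<D<1,\ V<0\}$ has probability at least $c$. This follows from symmetry when $\varrho<-1/2$, and from the Paley–Zygmund inequality otherwise. Since $(q/p)^{\sqrt T}\to e^{-2\mu}$, the excess loss is then at least $c$, a contradiction for small $\sigma$. So $\varrho>1/2$ and $a\ge1/3$.

Rescale to $a=1$, and put $v^2=b^2+EY^2+EY_2^2\le9$.

*Step 2: expansion in $\epsilon$.* The limiting loss is $\Pr[z+z'+2\sigma b+Y+Y'+U+U'<0]$, with primes denoting the negative example. Let $\nu_0,\nu_1$ be the unmarked and marked laws of $U$. Put $\Delta=\nu_1-\nu_0$ and $\nu=\nu_0+2\epsilon\Delta$. Given $z$, the law of $U$ is $\nu+\epsilon\pi_\pm(z)\Delta$. The loss therefore has the form $I_0+\epsilon I_1+\epsilon^2I_2$, with

$$I_0=E\,\Phi\big(-\sqrt2(\mu_1+\sigma b)-W/\sqrt2\big),\qquad W=Y+Y'+U+U',\quad U,U'\sim\nu.$$

The term $I_1$ integrates the functions $u\mapsto E[\pi_\pm(z)\Phi(-z-u)]$ against bounded signed measures. Two integrations by parts give $I_1=O(\omega^{-2})=O(\sigma^2)$. The last term is

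$$I_2=E\iint\Gamma(2\sigma b+Y+Y'+u+u')\,\Delta(du)\Delta(du'),\qquad\Gamma(u)=E[\pi_+(z)\pi_-(z');\ z+z'<-u].$$

The variable $z-z'\sim N(0,2)$ is independent of $s=z+z'$. The product formulas for sines and cosines give

$$E[\pi_+(z)\pi_-(z')\mid s]=-\tfrac12(\sin\omega s+\sin2\omega s)+O(e^{-\omega^2/4}).$$

Let $g$ be the density of $s$. Integration by parts yields, uniformly in $u$,

$$\Gamma(u)=g(-u)\sum_{j\in\{\omega,2\omega\}}\frac{\cos ju}{2j}+O(\sigma^2).\tag{10}$$

In particular, $\epsilon I_1=O(\sigma^{11/4})$ and $\epsilon^2I_2=O(\sigma^{5/2})$. Hence $I_0\le\Phi(-\sqrt2\mu_1)+O(\sigma^2)$.

*Step 3: the term $I_0$.* For $x$ in a compact subset of $(0,\infty)$, differentiation in $w$ shows that

$$\tfrac12[\Phi(-x-w)+\Phi(-x+w)]-\Phi(-x)\ge c\min(w^2,1).$$

Since $W$ is symmetric, it follows that $E\min(W^2,1)=O(\sigma^2+\sigma v)$. Pairs with no mark contribute at least $cv^2$ to this expectation, by the Paley–Zygmund inequality. Pairs with one mark contribute at least $c\epsilon\min(\lambda^2,1)$, by symmetry. Therefore $v=O(\sigma)$ and $\lambda^2=O(\sigma^2/\epsilon)=o(1)$.

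Now $EW^4=O(\sigma^4/\epsilon)$ and $EW^2\ge2(1-2\epsilon)v^2$. Expanding $I_0$ and $R^*$ around $\Phi(-\sqrt2\mu_1)$ gives

$$I_0-R^*\ge\frac{\mu_1\Phi'(\sqrt2\mu_1)}{\sqrt2}\Big[\Big(b-\frac\sigma{\mu_1}\Big)^2+EY^2+EY_2^2\Big]-O(\sigma^{11/4}).\tag{11}$$

If the bracket is at least $\sigma^{9/4}$, it dominates all the other terms and we are done.

*Step 4: the term $I_2$.* Otherwise $\omega b=1+o(1)$, and $\omega Y,\omega Y_2$ are $o(1)$ in $L^2$. Since $v$ and $\lambda$ are $o(1)$, replacing $g(-u)$ by $g(0)$ in (10) changes $I_2$ by $o(\sigma)$. The measure $\Delta$ is symmetric, so each cosine produces the square of its Fourier transform:

$$I_2=\frac{g(0)}{2\omega}\Big[(\cos\omega\lambda-e^{-1/2})^2+\tfrac12(\cos2\omega\lambda-e^{-2})^2+o(1)\Big].$$

The two squares cannot both vanish, because $\cos\theta=e^{-1/2}$ implies $\cos2\theta=2/e-1<0$. By periodicity their sum is bounded away from zero, so $I_2\ge c\sigma$.

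With (11), the loss is at least $R^*+c\sigma^{5/2}-O(\sigma^{11/4})$. These estimates are uniform over all limits of votes, so a sufficiently small fixed $\sigma$ proves the proposition. □

## 6 Conclusion

In boosting, AUC optimization and error rate minimization call for different forms of output. Weighted votes are optimal for the error rate, but they lose a factor $T^{1/2-o(1)}$ in ranking loss. They also miss the AUC of independent voters at every fixed level. This gives a worst-case counterpart to the observation of Cortes and Mohri about AdaBoost: for a fixed edge, no change to the weights or coefficients can improve its AUC guarantee by more than $O(\ln^2T)$.

The results concern training loss against an adversarial weak learner on large samples, and the gap proved in Proposition 3 is small. We have not determined the exact logarithmic factor in Proposition 1, nor the exact limit in Proposition 3.
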